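# Hub-and-Spokes Power Grids: Fluctuating Loads and the Limits of Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hub-and-spokes grid, such as the one proposed for the Moon, has a stable synchronized mode exactly when every line is loaded below its capacity. We ask what fraction of that capacity is safe when the loads vary arbitrarily in time. We answer the question, up to constant factors, for the lossless nonlinear swing equations on every hub-and-spokes grid with bounded quality factors, started from unloaded rest and with constant total net injection. The safe fraction has order $N^{-1/2}$, where $N$ is an explicit count of the grid's time scales. There is also a second threshold, of order $N^{-1}$, at which a line angle can first reach $\pi$. We determine it with its leading constant as $N\to\infty$. For spokes of equal damping, the worst cases with $n$ spokes have order $1/\sqrt{\log n}$ and $1/\log n$. Hence no fixed safety factor in the static criterion protects grids of every size.

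## I. Introduction

The theory of spontaneous synchronization in power networks deals mostly with constant injections. On a tree, a stable synchronized mode exists exactly when each required line flow is below the line's capacity [2]. Real loads fluctuate, and much less is known about what this criterion then guarantees. For first-order oscillators with uniform all-to-all coupling, a static condition remains sufficient for time-varying frequencies [3]. For heterogeneous networks there are sufficient conditions from Lyapunov functions [4] and from small-gain analysis [5]. Recent work treats periodic loads [6], [7] and large load steps [8]. Hysteresis on star networks has been studied with constant frequencies [9].

Walth, Sajadi, Carbone and Hodge [1] analyzed the hub-and-spokes network proposed for the lunar surface. They recommend a passive operating rule: keep the static inequality satisfied at all times. They also suggest that, under this rule, the number of spokes does not affect stability. Their analysis holds the injections constant, so it does not decide whether the rule works when loads change.

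We determine the safety factor that the rule needs. Throughout, the lines are lossless, the total net injection is constant, the grid starts from unloaded rest, and a bound on quality factors excludes sharp resonances. The number of spokes and their heterogeneity are otherwise unrestricted, and loads may change at any rate.

The closest earlier result is the certificate of Lee, Aolaritei, Vu and Turitsyn [5]. Let $\Gamma$ be the peak gain of the linearized grid. With a common angle bound on all lines, their certificate admits loadings of order $\Gamma^{-3/2}$. We prove that a line angle can first reach $\pi$ at loading $\pi/\Gamma+O(\Gamma^{-2})$, and that synchronization can first be lost at a loading of order $\Gamma^{-1/2}$. Both statements are two-sided and hold for each individual grid. We also compute $\Gamma$, up to constants, by counting time scales.

## II. Results

### A. Dynamic Model

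Label the hub $0$ and the spokes $1,\dots,n$. Node $j$ has inertia $m_j\ge0$, damping $D_j>0$ and net injection $A_j(t)$. Line $j$ has capacity $K_j>0$. In the notation of [1], $m_j=2H_j/\omega_R$.

We hold $\Delta\omega_{\rm sync}=\sum A_j/\sum D_j$ constant and work in the frame rotating at this frequency. Put $\phi_j=\theta_j-\theta_0\in\mathbb R$ and $u_j=(A_j-D_j\Delta\omega_{\rm sync})/K_j$. The swing equations become

$$
\begin{aligned}
m_j\ddot\theta_j+D_j\dot\theta_j&=K_j\,(u_j(t)-\sin\phi_j),\qquad 1\le j\le n,\\
m_0\ddot\theta_0+D_0\dot\theta_0&=-\sum_{j=1}^nK_j\,(u_j(t)-\sin\phi_j).
\end{aligned}\tag{1}
$$

The static criterion of [1] is $|u_j|<1$ for all $j$.

A *schedule of loading at most $\mu$* is a measurable function $u$ with $|u_j(t)|\le\mu$ for all $j$ and $t$. We take $u=0$ and $\theta=0$ for $t\le0$. Summing (1) gives conservation of the *momentum*,

$$\sum_{j=0}^n(m_j\dot\theta_j+D_j\theta_j)=0.\tag{2}$$

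We study two thresholds.

- The *locking threshold* $\mu_{\rm lock}$ is the supremum of $\mu\in[0,1]$ such that every schedule of loading at most $\mu$ keeps all $\phi_j$ bounded. Below it, all generators have the same average frequency.
- The *out-of-step threshold* $\mu_{\rm step}$ is defined in the same way, with the requirement $|\phi_j(t)|<\pi$ for all $j$ and $t$.

Let $\phi^{\rm lin}$ be the response when $\sin\phi_j$ is replaced by $\phi_j$, and write $\phi_i^{\rm lin}=\sum_jg_{ij}*u_j$. The peak gain is

$$\Gamma=\max_i\sum_j\|g_{ij}\|_{L^1}.$$

### B. Network Structure

Spoke $j$ has the natural rate $k_j=K_j/D_j$. For $s>0$ define

$$y_j(s)=\frac{D_jk_j}{s+k_j}\quad(j\ge1),\qquad y(s)=D_0+\sum_{j=1}^ny_j(s).$$

The function $y(s)$ decreases and $sy(s)$ increases. They measure the damping and the stiffness seen from the hub at frequency $s$.

Set $s_0=\infty$. Let $s_1$ be the positive root of $\sum_{j\ge1}y_j(s)=D_0+m_0s$. For $b\ge1$, let $s_{b+1}$ be the largest $s>0$ with

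$$y(s)\ge2y(s_b)\qquad\text{and}\qquad sy(s)\le\tfrac12s_by(s_b).\tag{3}$$

At the first index $N\ge1$ for which no such positive number exists, set $s_N=0$ and stop. The intervals $B_b=[s_b,s_{b-1})$ are the *bands*, and $N$ is the *number of time scales*. This way of discretizing a concave function comes from interpolation theory [10].

For $Q\ge1$, call the grid *$Q$-damped* if

$$m_jK_j\le Q^2D_j^2\quad(1\le j\le n),\qquad m_0s_1\le Q\Big(D_0+\sum_{k_j\ge s_1}D_j\Big).\tag{4}$$

These inequalities bound the quality factors of the spokes and of the hub. They allow underdamped motion. Every grid without inertia is $1$-damped. The hub inequality holds for a well-damped hub, $m_0\sum K_j\le Q^2D_0^2$. It also holds for a heavy hub, $m_0k_{\min}\ge\sum_{j\ge1}D_j$.

Supplementary Note 1 verifies these statements and shows that

$$N\le1+\log_2\frac{\sum_{j\ge0}D_j}{D_0},\qquad N\le5+\log_4\frac{k_{\max}}{k_{\min}}.\tag{5}$$

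For a heavy hub, $N\le2$.

From now on, $c$, $C$ and the constants implied by $\lesssim$ and $\asymp$ are positive and depend only on $Q$, unless stated otherwise.

### C. Stability Under Fluctuating Loads

Our main result gives the safe loading of each grid.

**Theorem 1.** *Every $Q$-damped hub-and-spokes grid satisfies*

$$\frac c{\sqrt N}\le\mu_{\rm lock}\le\frac C{\sqrt N}.$$

*If $C/\sqrt N<1$, a smooth schedule of loading at most $C/\sqrt N$ makes a line angle grow linearly in time.*

The lower bound follows from a description of all motions in the safe range.

**Theorem 2.** *Every $Q$-damped hub-and-spokes grid has $\Gamma\asymp N$. For every schedule of loading at most $\mu\le c/\sqrt N$,*

$$\sup_{j,t}|\phi_j(t)-\phi_j^{\rm lin}(t)|\le CN^2\mu^3.\tag{6}$$

*If such a schedule is eventually equal to a constant $\bar u$, then $\phi_j(t)\to\arcsin\bar u_j$ in $\mathbb R$. Moreover, $\mu_{\rm step}\asymp1/N$ and*

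$$\Big|\mu_{\rm step}-\frac\pi\Gamma\Big|\le\frac C{N^2}.\tag{7}$$

Estimate (6) does not require small angles. At $\mu=N^{-3/4}$, a line angle can reach order $N^{1/4}$, yet the linear model predicts it with error $O(N^{-1/4})$. The line can therefore turn through many full revolutions. Once the loads settle, every revolution is undone.

We summarize the proof, which occupies Supplementary Notes 2–4. At each frequency $s_b$ we attach to the hub a fictitious oscillator that draws no power. Let $\delta$ be the largest phase difference between consecutive oscillators, or between a spoke and the oscillator of its band. A line angle may be as large as $N\delta$. However, an exact identity shows that the deviation of the hub from any of these oscillators, measured on the circle, has local mean square only $O(N\delta^2)$. Linearizing about a different phase in each band then gives

$$\delta\lesssim\mu+N\delta^3,$$

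which confines $\delta$ when $N\mu^2$ is small.

The contrast between $N$ and $\sqrt N$ is familiar from Bloch functions [11]. The principle that small mean oscillation controls winding is that of Brezis and Nirenberg [12]. We use no theorem from either source.

### D. The Desynchronization Process

The schedule in Theorem 1 uses successive groups of spokes as counterweights to shake the hub at separated frequencies. Fast shaking reduces the average coupling felt by all slower spokes, as in vibrational control [13]. Weaker coupling lets the next group shake with larger amplitude at the same loading.

After order $\mu^{-2}$ stages, the average coupling has fallen to $O(\mu)$ of its nominal value. The remaining spokes can then be made to drift away. Supplementary Note 5 turns this mechanism into an exact solution of (1), using products of Riesz type [14].

## III. Perspectives

Theorems 1 and 2 settle how the operating rule of [1] scales within the $Q$-damped class.

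**Corollary 3.**

1. *For fixed $Q$, a family of $Q$-damped grids has $\inf\mu_{\rm lock}>0$ if and only if $N$ is bounded on the family.*
2. *Fix the hub parameters, and give all spokes the same fixed inertia and damping. Every $Q$-damped choice of $n\ge2$ lines has $\mu_{\rm lock}\gtrsim1/\sqrt{\log n}$ and $\mu_{\rm step}\gtrsim1/\log n$.*
3. *In this setting, the choice $K_j=j^{-2}$ is $Q$-damped for some $Q$ independent of $n$, and it attains both orders.*

*In parts 2 and 3, the constants also depend on the fixed node parameters.*

Thus a sufficiently large grid can lose synchronization although its scheduled flows never exceed one percent of line capacity. The deterioration with size is slow, and it can be prevented passively. Within the $Q$-damped class, choosing each spoke's damping comparable to a common multiple of its line capacity keeps $N$ bounded, by (5). A heavy hub does the same.

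We have not optimized the constants, so the theorems give scaling laws and not numerical ratings for a small grid. The destabilizing schedules are coordinated across many time scales, and we make no claim about typical loads. Sharply resonant grids, lossy lines and networks of several hubs remain open.

---

# Supplementary Information

## Supplementary Note 1: The Bands

Put

$$y_0(s)=D_0+m_0s,\qquad \bar y=\sum_{j\ge0}y_j=y+m_0s,\qquad w_j=y_j/\bar y.$$

Let $b(j)$ be the index of the band containing $k_j$, and set $b(0)=1$. By (3), $s_{b+1}\le s_b/4$. For $s\le s_1$ we have $m_0s\le y(s)$, so $y\le\bar y\le2y$ there.

**Lemma 1.** *For $s\in B_b$ and every integer $d\ge0$,*

$$\sum_{|b(j)-b|\ge d}w_j(s)\le12\cdot2^{-d}.$$

*In particular, the nodes with $|b(j)-b|<5$ carry weight at least $1/2$.*

*Proof.* Let $1\le a<b$. If $b(j)\le a$, then $y_j(s)\le2y_j(s_a)$, and this includes the hub. These nodes contribute at most

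$$4y(s_a)\le8\cdot2^{a-b}y(s)$$

to $\bar y(s)$.

Let $b<a\le N$. If $b(j)\ge a$, then $sy_j(s)\le K_j\le2s_{a-1}y_j(s_{a-1})$. These nodes contribute at most

$$2s_{a-1}y(s_{a-1})\le4\cdot2^{b-a}sy(s)$$

to $s\bar y(s)$. Adding the two bounds proves the lemma. ∎

We now verify the statements of Section II-B. Write $D_{\rm tot}=\sum_{j\ge0}D_j$ and $K_{\rm tot}=\sum K_j$.

If $N\ge2$, then $2^{N-1}D_0\le y(s_{N-1})\le D_{\rm tot}$. This is the first bound in (5).

If $1\le b\le N-2$, then $y(s_b)<D_{\rm tot}/2\le y(k_{\min})$. Hence

$$s_b>k_{\min}\qquad(1\le b\le N-2).\tag{8}$$

If $N\ge5$, then $s_3y(s_3)\le s_1y(s_1)/4<K_{\rm tot}/2$, so $s_3<k_{\max}$. Together with (8), this gives the second bound in (5).

The definition of $s_1$ gives $m_0s_1^2\le K_{\rm tot}$ and $m_0s_1\le\sum_{j\ge1}D_j$. The first inequality yields the hub condition in (4) for a well-damped hub. For a heavy hub, the second gives $s_1\le k_{\min}$. The hub condition follows, and (8) gives $N\le2$.

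## Supplementary Note 2: Linear Response

For spokes define

$$T_j(z)=\frac{K_j}{m_jz^2+D_jz+K_j},$$

and put $T_0=1$. For all nodes put

$$Y_j=(m_jz+D_j)T_j,\qquad Y=\sum_{j\ge0}Y_j,\qquad W_j=Y_j/Y.$$

**Lemma 2.** *There is $\eta=\eta(Q)\in(0,\pi/4]$ such that the following hold on $\Sigma=\{z:|\arg z|\le\pi/2+\eta\}$, with $s=|z|$. For every spoke,*

$$|T_j|\lesssim\frac{k_j}{s+k_j},\qquad|1-T_j|\lesssim\frac s{s+k_j},\qquad|zT_j'|\lesssim\frac{sk_j}{(s+k_j)^2},\tag{9}$$

$$|Y_j|\asymp y_j(s),\qquad|Y_j'|\lesssim|y_j'(s)|,\qquad|(zY_j)'|\lesssim(sy_j)'(s).\tag{10}$$

*Also $|Y|\asymp\bar y(s)$. If $\operatorname{Re}z\ge0$, then $|\sum_{j\in G}Y_j|\asymp\sum_{j\in G}y_j(s)$ for every set $G$ of spokes.*

*Proof.* Put $\zeta=z/k_j$ and $\beta=m_jK_j/D_j^2\le Q^2$. Then $T_j=1/p$, where $p=\beta\zeta^2+\zeta+1$.

If $\operatorname{Re}\zeta\ge0$, then $\operatorname{Re}(p/\zeta)\ge1$, so $|p|\ge|\zeta|$. It follows that

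$$\big|\beta|\zeta|^2-1\big|\le2|p|,\qquad\min(\beta|\zeta|^2,1)\le Q|\zeta|\le Q|p|.$$

Thus $|p|\asymp\beta|\zeta|^2+|\zeta|+1$. Since $|\zeta p'|$ is at most twice the right side, the comparison extends along circular arcs to a slightly larger sector. This proves (9) and $|Y_j|\asymp y_j$. The rest of (10) follows from

$$\frac{zY_j'}{Y_j}=-(1-T_j)+\frac{\beta\zeta}{1+\beta\zeta}T_j.$$

Next let $z$ lie in the closed first quadrant. The fourth quadrant follows by conjugation. We have

$$\frac{D_j}{Y_j}=\zeta+\frac1{1+\beta\zeta}.$$

The real part is at least $|1+\beta\zeta|^{-2}$. The imaginary part can be negative only if $|1+\beta\zeta|^2<\beta$. In that case $\beta\operatorname{Im}\zeta<Q$, and the imaginary part is at least $-Q|1+\beta\zeta|^{-2}$. Hence

$$\arg Y_j\in[-\pi/2,\arctan Q].$$

This cone has opening less than $\pi$. That proves the assertion about $G$, and also $|Y-m_0z|\asymp y(s)$.

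Consequently $|Y|\asymp\bar y$ whenever $m_0s/y(s)$ is sufficiently small or sufficiently large. Suppose instead that $m_0s\asymp y(s)$. Then

$$\bar y(s)\lesssim D_0+m_0s_1.$$

For $s\le s_1$ this follows from $m_0s\le m_0s_1$. For $s>s_1$ it follows from $y(s)\le2D_0+m_0s_1$.

If $m_0s_1\le D_0$, we obtain $\bar y\lesssim D_0\le\operatorname{Re}Y$. Otherwise $s\lesssim s_1$. Every spoke with $k_j\ge s_1$ then has $|\zeta|\lesssim1$, so $\operatorname{Re}Y_j\gtrsim D_j$. Now (4) gives $\bar y\lesssim m_0s_1\lesssim\operatorname{Re}Y$.

Finally, $|zY'|\lesssim\bar y$, so the lower bound on $|Y|$ extends to $\Sigma$ after decreasing $\eta$. ∎

A *filter* is a proper real rational function with no poles in $\Sigma\cup\{0\}$. For a filter $F$, put

$$v_F(s)=\max\{|zF'(z)|:z\in\Sigma,\ |z|=s\}.$$

**Lemma 3.** *For all band indices $a,a'$,*

$$\sum_{b(j)=a'}\int_{B_a}v_{W_j}(s)\,\frac{ds}s\lesssim2^{-|a'-a|}.$$

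*Proof.* On $B_1$ we have $1\le\bar y/y_0\le2$. On every other band, either $y$ or $sy$ varies by a factor of at most two. Indeed, one inequality in (3) is an equality at $s_{b+1}>0$, and on the last band $y$ fails to double.

We can therefore choose $\lambda(z)\in\{1/Y_0,\,1,\,z\}$ so that $\lambda\bar y$ varies by a factor of at most four on $B_a$. Each $\lambda y_j$ is monotone. By (10), and directly for the hub, $|(\lambda Y_j)'(z)|\lesssim|(\lambda y_j)'(s)|$. Differentiating $W_j=\lambda Y_j/\sum_i\lambda Y_i$ gives

$$|W_j'(z)|\lesssim\frac{|(\lambda y_j)'|+w_j\sum_i|(\lambda y_i)'|}{\lambda\bar y}.$$

Sum over a set $J$ of nodes and integrate over $B_a$. By monotonicity, the result is at most $C\sup_{B_a}\sum_{j\in J}w_j$. Lemma 1 completes the proof. ∎

A *signal* is a locally bounded measurable function that is constant for $t\le0$. A filter acts on signals by $Ff=F(\infty)f+g*f$, where $g$ is the inverse Laplace transform of $F-F(\infty)$. Products of filters act by composition. At a fixed time $t$, write

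$$\langle f\rangle_s=\int_0^\infty s(1+s\tau)^{-5}|f(t-\tau)|\,d\tau.$$

**Lemma 4.** *For every filter $F$ and signal $f$,*

$$|Ff(t)-F(\infty)f(t)|\lesssim\int_0^\infty v_F(s)\langle f\rangle_s\,\frac{ds}s.$$

*Proof.* Since $F'=O(|z|^{-2})$ at infinity, Laplace inversion and Cauchy's theorem give

$$-\tau g(\tau)=\frac1{2\pi\mathrm i}\int_{\partial\Sigma}F'(z)\big(e^{z\tau}-(1+z\tau)^{-4}\big)\,dz.$$

The subtracted term integrates to zero because it has no pole in $\Sigma$. On $\partial\Sigma$, the bracket is $O\big(s\tau(1+s\tau)^{-5}\big)$. Thus $|g(\tau)|\lesssim\int_0^\infty v_F(s)(1+s\tau)^{-5}ds$, and the lemma follows by integration. ∎

## Supplementary Note 3: Nonlinear Stability

Fix a schedule of loading at most $\mu$. Define the auxiliary oscillators by $\psi_0=\theta_0$ and

$$\dot\psi_b=s_b\sin(\theta_0-\psi_b),\qquad\psi_b=0\text{ for }t\le0\qquad(1\le b\le N).$$

In particular, $\psi_N\equiv0$.

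A *link of band $b$* is either $\psi_{b-1}-\psi_b$, or $\theta_i-\psi_b$ for a spoke with $b(i)=b$. Let $\delta=\delta(t)$ be the largest absolute value of any link up to time $t$. Put $\gamma_b=\theta_0-\psi_b$.

**Lemma 5.** *For $s\in B_a$ and $\tau\ge0$,*

$$|\psi_a(t)-\psi_a(t-\tau)|\lesssim\delta(1+s\tau),\tag{11}$$

$$s\int_{t-\tau}^t(1-\cos\gamma_a)\lesssim N\delta^2(1+s\tau).\tag{12}$$

*Proof.* For $1\le b<N$, put $e=\psi_b-\psi_{b+1}$. Then $\dot e=s_b\sin\gamma_b-s_{b+1}\sin(\gamma_b+e)$. Solving for $\sin\gamma_b$ gives

$$\sin\gamma_b=\frac{\dot e+s_{b+1}\cos\gamma_b\sin e}{s_b-s_{b+1}\cos e}.\tag{13}$$

The denominator is at least $3s_b/4$. The term containing $\dot e$ is the time derivative of a function of $e$, and it remains so after multiplication by $\sin e$. On $I=[t-\tau,t]$ we therefore have

$$\Big|\int_I\sin\gamma_b\Big|\lesssim\delta\,(\tau+1/s_b),\qquad\Big|\int_I\sin\gamma_b\sin e\Big|\lesssim\delta^2(\tau+1/s_b).$$

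The first bound gives (11) for $a<N$, since $s_a\le s$. The case $a=N$ is trivial.

For (12), use

$$\cos\gamma_b-\cos\gamma_{b+1}=\sin\gamma_b\sin e+\cos\gamma_b\,(1-\cos e).$$

Integrate over $I$, sum over $1\le b<a$, and add the bound $1-\cos\gamma_1\le\delta^2$. The result follows because $\sum_{1\le b<a}1/s_b\le2/s$. ∎

In the linearized system, define the auxiliary oscillators and links in the same way, with each sine replaced by its argument.

**Lemma 6.** *Every linearized link is $O(\mu)$. At time $t$, every link differs from its linearized counterpart by $O(N\delta^3)$.*

*Proof.* **An exact linear representation.** For a constant $\kappa$ and any phase signal $\vartheta$, put

$$X=\kappa+\sin(\theta_0-\kappa),\qquad r[\vartheta]=\int_\kappa^{\vartheta}\big(1-\cos(\theta_0-x)\big)\,dx.$$

Then

$$\sin(\theta_0-\vartheta)=X-\vartheta+r[\vartheta].$$

Set $u_0=0$, $P_0=1$, $P_N=0$, and $P_b=s_b/(z+s_b)$ for $0<b<N$. The equations of motion give

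$$\theta_j=T_j\big(X+u_j+r[\theta_j]\big)\quad(0\le j\le n),\qquad\psi_b=P_b\big(X+r[\psi_b]\big).$$

Applying the filter $1/Y$ to (2) yields

$$X=-\sum_{j\ge0}W_j\big(u_j+r[\theta_j]\big).$$

Consider a link $\vartheta-\psi_b$ of band $b$. If $\vartheta=\theta_i$ is a spoke, put $(P,u_*)=(T_i,u_i)$. If $\vartheta=\psi_{b-1}$, put $(P,u_*)=(P_{b-1},0)$. With $H=P-P_b$,

$$
\begin{aligned}
\vartheta-\psi_b={}&\Big[Pu_*-\sum_jHW_ju_j\Big]\\
&+\Big[P\,r[\vartheta]-P_b\,r[\psi_b]-\sum_jHW_j\,r[\theta_j]\Big].
\end{aligned}\tag{14}
$$

The first bracket is the linearized link. The identity holds for every $\kappa$. We evaluate it at the fixed time $t$, with $\kappa=\vartheta(t)$.

**The filters.** The rates of $P$ and $P_b$ lie in $[s_b,s_{b-1}]$. By (9), for $z\in\Sigma$ with $|z|\in B_a$,

$$|H(z)|\lesssim2^{-|a-b|},\qquad\int_{B_a}(v_P+v_{P_b})\frac{ds}s\lesssim2^{-|a-b|}.\tag{15}$$

The product rule and Lemmas 1–3 then give

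$$\sum_{b(j)=a'}\int_{B_a}v_{HW_j}\,\frac{ds}s\lesssim2^{-|a-b|-|a'-a|}.\tag{16}$$

A filter in (14) is nonzero at infinity only when $\vartheta=\psi_0$, and then it acts on zero or on $r[\theta_0]$. In that case $r[\theta_0](t)=0$ by our choice of $\kappa$. So no instantaneous term contributes. Lemma 4, (15) and (16) show that the first bracket is $O(\mu)$.

**The remainders.** Let $s\in B_a$. Let $\chi$ be the phase of a node with band index $a'$, or one of $\vartheta,\psi_b$ with $a'=b$. Put $d=1+|a-b|+|a'-a|$.

By the definition of $\delta$ and by (11), both $\kappa$ and $\chi(t-\tau)$ lie within $\Delta=C\delta(d+s\tau)$ of $\psi_a(t-\tau)$. Since $1-\cos(x+x')\le2(1-\cos x)+x'^2$,

$$|r[\chi](t-\tau)|\lesssim\Delta\,\big(1-\cos\gamma_a(t-\tau)\big)+\Delta^3.$$

Split the integral defining $\langle r[\chi]\rangle_s$ into the ranges $2^l\le1+s\tau<2^{l+1}$. By (12),

$$\langle r[\chi]\rangle_s\lesssim\sum_{l\ge0}2^{-5l}\big(2^{2l}dN\delta^3+2^{3l}d^3\delta^3\big)\lesssim d^3N\delta^3.$$

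The exponential factors in (15) and (16) make $d^3$ summable over $a$ and $a'$. Lemma 4 therefore bounds the second bracket of (14) by $CN\delta^3$. ∎

Lemma 6 gives $\delta(t)\le C_1\mu+C_1N\delta(t)^3$ for all $t$. The function $\delta$ is continuous and starts at zero. If $\mu>0$ and $8C_1^3N\mu^2<1$, it can never equal $2C_1\mu$. Thus, for a suitable $c$,

$$\mu\le c/\sqrt N\quad\Longrightarrow\quad\delta(t)\le2C_1\mu\le\tfrac12\ \text{ for all }t.\tag{17}$$

Each $\phi_j$ is a signed sum of at most $N+1$ links. Lemma 6 and (17) now give $\Gamma\lesssim N$, estimate (6), and $|\phi_j|\lesssim N\mu$. In particular, $\mu_{\rm lock}\gtrsim N^{-1/2}$ and $\mu_{\rm step}\gtrsim N^{-1}$.

## Supplementary Note 4: Out-of-Step Threshold and Recovery

**The linear gain.** The Laplace transform of $g_{ij}$ is

$$G_{ij}=\mathbf 1_{i=j}\,T_i+(1-T_i)W_j.$$

Since $G_{ii}(0)=1$, we have $\Gamma\ge1$.

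Choose $i$ with $k_i=k_{\min}$. On the positive real axis all these filters are positive. By (8), $1-T_i(s_b)\ge1/2$ for $1\le b\le N-2$. Hence

$$\|g_{ij}\|_{L^1}\ge G_{ij}(s_b)\gtrsim w_j(s_b).$$

For $b=10,20,\dots$ up to $N-2$, the sets $\{j:|b(j)-b|<5\}$ are disjoint and exclude the hub. By Lemma 1, each contributes at least $c$ to $\Gamma$. Therefore $\Gamma\asymp N$.

**The threshold.** Let $\Phi(\mu)$ be the supremum of $|\phi_j(t)|$ over all lines, all times and all schedules of loading at most $\mu$. The corresponding linear supremum is exactly $\Gamma\mu$.

For large $N$, (6) applies throughout $\mu\le2\pi/\Gamma$ and gives $\Phi(\mu)=\Gamma\mu+O(1/N)$. Hence $\Phi<\pi$ at $\mu=\pi/\Gamma-C/N^2$, and $\Phi>\pi$ at $\mu=\pi/\Gamma+C/N^2$. This proves (7) and $\mu_{\rm step}\lesssim1/N$. For bounded $N$, both hold after enlarging $C$.

**Recovery.** Suppose that (17) applies and that $u=\bar u$ eventually. All phases are bounded, since $\psi_N=0$. All velocities are bounded by (1). The energy

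$$\tfrac12\sum_{j\ge0}m_j\dot\theta_j^2-\sum_{j\ge1}K_j(\cos\phi_j+\bar u_j\phi_j)$$

eventually has derivative $-\sum D_j\dot\theta_j^2$. Equilibria satisfying (2) are isolated, so LaSalle's principle gives convergence to one of them.

We claim that $\gamma_b\to0$ for $b<N$. This is clear for $b=0$. If $\gamma_{b-1}\to0$, then eventually $|\gamma_b|<1$ by (17). In that range the equation for $\psi_b$ is contracting, and its input $\theta_0$ converges. Hence $\gamma_b\to0$.

It follows that $\lim|\phi_j|\le2\sup\delta\le1<\pi/2$. The limit of $\phi_j$ must therefore be $\arcsin\bar u_j$. This completes the proof of Theorem 2. ∎

## Supplementary Note 5: A Desynchronizing Schedule

Any smooth path that starts from rest and satisfies (2) solves (1) for some schedule. The spoke equations define that schedule,

$$u_j=\frac{m_j\ddot\theta_j+D_j\dot\theta_j}{K_j}-\sin(\theta_0-\theta_j),\tag{18}$$

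and the hub equation follows by differentiating (2). We construct such a path with a linearly growing line angle and $|u_j|\lesssim N^{-1/2}$. We may assume that $N$ exceeds a constant depending on $Q$.

**Step 1: Groups, frequencies and amplitudes.** Put

$$\Lambda=\lfloor N/20\rfloor,\qquad\nu=\Lambda^{-1/2},\qquad p=\Lambda-\lceil\Lambda^{9/10}\rceil.$$

For $0\le l\le p$, define

$$G_l=\{j:10l<b(j)\le10l+10\},\qquad\sigma_l=s_{10l+5}.$$

The hub belongs to $G_0$. Let $G_{p+1}$ contain the remaining spokes. Lemma 1 shows that $G_{p+1}$ is nonempty and that

$$\sum_{j\in G_l}y_j(\sigma_l)\ge\tfrac12\bar y(\sigma_l).\tag{19}$$

A spoke in $G_l$ has $k_j\ge\sigma_i$ for $i>l$, and $k_j\le\sigma_i$ for $i<l$.

Set

$$g_l=\frac\Lambda{\Lambda-l},\qquad\epsilon_l=\nu g_l,\qquad\omega_l=\frac{\sigma_l}{g_l}.$$

Then

$$\epsilon_l\omega_l=\nu\sigma_l,\qquad\omega_{l+1}\le\frac{\omega_l}{16},\qquad\epsilon_l\le\Lambda^{-2/5},\qquad\sum_{l=1}^p\epsilon_l^4\le\nu.$$

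Also $\epsilon_l^2\ge g_l-g_{l-1}$ and $g_l\le2g_{l-1}$.

Consider parameters $q=(\rho_1,\dots,\rho_p,\alpha)$ on the following path. Start at zero. Raise $\rho_1$ to $\epsilon_1$, then $\rho_2$ to $\epsilon_2$, and so on. After all amplitudes are raised, increase $\alpha$ without bound.

Put $R_l=\prod_{i=1}^l(1-\rho_i^2/4)$, with $R_0=1$. Once the first $l$ amplitudes are raised, $R_l\le e^{-(g_l-1)/4}$. Since $g_p\asymp\Lambda^{1/10}$, everywhere on the path

$$\rho_lR_{l-1}\lesssim\nu/g_l,\qquad R_p|\sin\alpha|\lesssim\nu.\tag{20}$$

Steps 2–4 treat a fixed $q$, with bounds that are uniform along the path.

**Step 2: A first approximation.** For $1\le l\le p$, let

$$\xi_l=\rho_l\sin\omega_lt,\qquad\Pi_l=\sum_{j\in G_0\cup\dots\cup G_{l-1}}(m_j\dot\xi_l+D_j\xi_l).$$

Each spoke in this sum has $k_j\ge\sigma_l\ge\omega_l$. By (4), the sinusoid $\Pi_l$ therefore has amplitude $O(\rho_l\bar y(\sigma_l))$.

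For $j\in G_l$, let $\chi_j$ be the sinusoid of frequency $\omega_l$ that solves

$$m_j\dot\chi_j+D_j\chi_j=\frac{y_j(\sigma_l)}{\sum_{i\in G_l}y_i(\sigma_l)}\,\Pi_l.$$

By (19), the right side has amplitude $O(\rho_ly_j(\sigma_l))$. Thus $|\chi_j|\lesssim\rho_l$ and $|m_j\ddot\chi_j+D_j\dot\chi_j|\lesssim\nu K_j$.

Put $\chi_j=0$ on $G_0$, and define

$$\Theta_j=\sum_{i=l+1}^p\xi_i-\chi_j\quad(j\in G_l,\ l\le p),\qquad\Theta_j=\alpha\quad(j\in G_{p+1}).$$

The momentum of $\Theta$ is constant in time, because each $\Pi_l$ is cancelled by the group $G_l$. For a spoke in $G_l$, (4) gives

$$\frac{|m_j\ddot\Theta_j+D_j\dot\Theta_j|}{K_j}\lesssim\nu+\nu\sum_{i>l}\frac{\sigma_i}{k_j}\lesssim\nu.\tag{21}$$

**Step 3: Splitting the line flows by frequency.** Let $E(x)=1+\mathrm ix-x^2/2-\mathrm ix^3/6$. For real $|x|\le1$, we have $|E(x)|\le1$ and $|E(x)-e^{\mathrm ix}|\le x^4$.

For $j\in G_l$, put $V_j=E(\xi_l+\chi_j)$ if $1\le l\le p$, and $V_j=e^{-\mathrm i\alpha}$ if $l=p+1$. Since $\sum\epsilon_l^4\le\nu$,

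$$e^{\mathrm i(\Theta_0-\Theta_j)}=V_j\prod_{i=1}^{l-1}E(\xi_i)+O(\nu).$$

The mean of $E(\xi_i)$ is $1-\rho_i^2/4$. Replace the factors by their means one at a time, fastest first, and take imaginary parts. The term left at the end is $R_{l-1}\operatorname{Im}V_j$, which is $O(\nu)$ by (20). We obtain

$$\sin(\Theta_0-\Theta_j)=\sum_{i=1}^{l-1}f_{ji}+O(\nu),\tag{22}$$

where

$$f_{ji}=R_{i-1}\operatorname{Im}\Big[\Big(E(\xi_i)-1+\frac{\rho_i^2}4\Big)V_j\prod_{i<i'<l}E(\xi_{i'})\Big].$$

Equation (22) also holds on $G_0$, where its left side is zero.

By (20), $|f_{ji}|\lesssim\nu/g_i$. The first factor in the bracket has frequencies $\pm\omega_i,\pm2\omega_i,\pm3\omega_i$. The other factors shift these by at most $3\sum_{i'>i}\omega_{i'}\le\omega_i/5$. Hence $f_{ji}$ is a trigonometric polynomial with frequencies in $\omega_i/2\le|\omega|\le4\omega_i$.

**Step 4: Correcting the phases.** A rational function $F$ acts on a trigonometric polynomial by multiplying its component at frequency $\omega$ by $F(\mathrm i\omega)$. If $f$ has frequencies in the range just described, then

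$$\|Ff\|_\infty\lesssim\|f\|_\infty\sup_{\omega_i/4\le|\omega|\le8\omega_i}\big(|F(\mathrm i\omega)|+|\omega F'(\mathrm i\omega)|\big).\tag{23}$$

To see this, multiply the symbol by a smooth cutoff. The resulting symbol $S$ has a kernel of $L^1$ norm at most $C(\|S\|_2\|S'\|_2)^{1/2}$.

Put $Y_{G_i}=\sum_{j\in G_i}Y_j$. Set $h_0=h_{p+1}=0$, and for $1\le i\le p$ define

$$h_i=-\sum_{l>i}\sum_{j\in G_l}\frac{Y_j}{Y_{G_i}}f_{ji}.$$

Every spoke satisfies $y_j(\sigma_i)\le y_j(\omega_i)\le g_iy_j(\sigma_i)$. Lemma 2, (19) and (23) therefore give

$$|h_i|\lesssim\frac{\sum_{j\ge1}y_j(\omega_i)}{\sum_{j\in G_i}y_j(\omega_i)}\cdot\frac\nu{g_i}\le2\nu.$$

Set $x_0=0$. For a spoke $j\in G_l$, set

$$x_j=T_j\Big(h_l+\sum_{i=1}^{l-1}f_{ji}\Big).$$

By (9) and (23),

$$|x_j|\lesssim\nu+\sum_{i=1}^{l-1}\frac{k_j}{\omega_i}\cdot\frac\nu{g_i}=\nu+\nu\sum_{i=1}^{l-1}\frac{k_j}{\sigma_i}\lesssim\nu.$$

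The definition of the $h_i$ makes the momentum of $x$ vanish identically.

Now define

$$\theta_j(t;q)=\Theta_j+x_j-\frac\alpha{D_{\rm tot}}\sum_{i\in G_{p+1}}D_i.$$

This motion satisfies (2). Moreover,

$$\frac{m_j\ddot x_j+D_j\dot x_j}{K_j}=h_l+\sum_{i=1}^{l-1}f_{ji}-x_j.$$

Substitute this into (18), and use (21), (22) and the Lipschitz bound for the sine. The sums of the $f_{ji}$ cancel, leaving

$$|u_j|\lesssim\nu+|h_l|+|x_j|\lesssim\nu.\tag{24}$$

**Step 5: Starting from rest.** Parametrize the path smoothly as $q(\tau)$, pausing at its corners. Arrange that $q=0$ for $\tau\le0$ and that $\alpha=\tau$ for large $\tau$. Put $\tilde\theta(t)=\theta(t;q(\varepsilon t))$. It vanishes for $t\le0$.

The function $\theta(t;q)$ is a trigonometric polynomial in $t$ with a fixed finite set of frequencies. It depends smoothly on the amplitudes, and its dependence on $\alpha$ is linear plus periodic. Each of its derivatives of positive order is therefore bounded along the path. In this step, $O(\varepsilon)$ may depend on the whole grid.

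The momentum $e(t)$ of $\tilde\theta$ and its first two derivatives are $O(\varepsilon)$. Let $\zeta$ solve

$$\Big(\sum_{j\ge0}m_j\Big)\dot\zeta+D_{\rm tot}\,\zeta=e,\qquad\zeta=0\text{ for }t\le0.$$

Then $\dot\zeta$ and $\ddot\zeta$ are $O(\varepsilon)$. The path $\tilde\theta_j-\zeta$ starts from rest and satisfies (2) exactly. By (24), its schedule is smooth and has loading at most $C\nu+O(\varepsilon)$. Choose $\varepsilon>0$ so small that this is at most $2C\nu\lesssim N^{-1/2}$.

Every spoke in $G_{p+1}$ has $\phi_j(t)=\varepsilon t+O(1)$ as $t\to\infty$. This completes the proof of Theorem 1. ∎

## Supplementary Note 6: Dependence on Grid Size

Parts 1 and 2 of Corollary 3 follow from Theorems 1 and 2 and the first bound in (5).

For part 3, let the spokes have common damping $D$, and let $K_j=j^{-2}$. Since $K_{\rm tot}<2$, the spokes satisfy (4) and the hub is well damped, for some $Q$ independent of $n$. On any range $n^{-2}\le s\le C$,

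$$\sum_{j=1}^ny_j(s)=\sum_{j=1}^n\frac D{1+Dsj^2}\asymp s^{-1/2}.$$

For large $n$ it follows that $s_1\asymp1$. By (3), $s_{b+1}\ge cs_b$ as long as $s_b\ge Cn^{-2}$. Hence $N\gtrsim\log n$, and (5) gives $N\asymp\log n$. Theorems 1 and 2 now yield $\mu_{\rm lock}\asymp1/\sqrt{\log n}$ and $\mu_{\rm step}\asymp1/\log n$. ∎
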